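\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Necessary and sufficient conditions for the consistency of a spline copula density estimator with known bivariate marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
We study the estimation of a square integrable copula density $c$ on $[0,1]^d$, $d\ge 3$, whose bivariate marginals are given. Cheng and Huang \cite{CH} fit a tensor product linear spline, with $k$ coefficients and mesh sizes $h_1,\ldots,h_d$, to the ranks of $n$ observations. The spline must be a copula density, and a penalty with weight $\lambda$ draws its bivariate marginals towards the given ones. Their main theorem states that, for fixed $\lambda$, the estimator is consistent if $h_{\max}\to0$ and $k/(nh_{\min}^{d+2})\to0$. We prove that it is consistent for every $c$ if and only if
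\begin{equation}\label{eq:cond}
h_{\max}\to0,\qquad k/n\to0,\qquad \lambda=O(1).
\end{equation}
For a common mesh size $h$, this replaces $nh^{2d+2}\to\infty$ by $nh^d\to\infty$. The third condition is the unexpected one. Although the given marginals are exact, any unbounded sequence of weights, however slowly it grows, makes the estimator fail at some continuous $c$. We also determine how the risk grows with $\lambda$, and we modify the penalty so that every weight is allowed. The following notation is used throughout.
\begin{itemize}
\item $W=L^2([0,1]^d)$, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ is the Euclidean norm. Constants $C$ may change from line to line and depend only on $d$, unless stated otherwise.
\item $h_j=1/m_j$, where $m_j$ is a positive integer, and $h_{\min}$, $h_{\max}$ are the smallest and largest $h_j$. We put $k=\prod_j(m_j+1)$ and $\beta=\prod_jm_j$.
\item $B_t(u)=\prod_j\phi_{j,t_j}(u_j)$, where $\phi_{j,t_j}(x)=(1-|x/h_j-t_j|)_+$ and $0\le t_j\le m_j$. We identify $t$ with the knot $(t_1h_1,\ldots,t_dh_d)$. The $B_t$ form the vector $B$ and span the space $W_h$. The set of copula densities in $W_h$ is $\cC_h$.
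\item $H_jf$ and $H_{ij}f$ are the univariate and bivariate marginals of $f$. We put $Hf=(H_{ij}f)_{i<j}$ and $\|Hf\|^2=\sum_{i<j}\|H_{ij}f\|^2$, so that $\|Hf\|\le C\|f\|$.
\item $\Pi$ is the orthogonal projection onto $W_h$, and $Sf=\sum_t(\int fB_t/\int B_t)B_t$.
\item $\omega(f,\tau)=\inf\{\|f-g\|+\tau\|\nabla g\|: g\mbox{ Lipschitz}\}$. For every $f\in W$, this is at most $\|f\|$ and tends to $0$ with $\tau$.
\item For $0<s\le1$, $\mathcal H(s,L)$ is the set of copula densities with $|c(u)-c(v)|\le L|u-v|^s$. For $1<s\le2$ we require instead $|\nabla c|\le L$ and $|\nabla c(u)-\nabla c(v)|\le L|u-v|^{s-1}$.
\end{itemize}

\section{Methodology and main results}
Let $X_1,\ldots,X_n$ be i.i.d.\ random vectors with copula density $c\in W$ and unknown continuous marginal distribution functions $F_1,\ldots,F_d$. With $\hat F_j$ the empirical version of $F_j$, put $\hat U_i=(\hat F_1(X_{i,1}),\ldots,\hat F_d(X_{i,d}))$ and
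\[
\hat M=\frac1n\sum_{i=1}^nB(\hat U_i),\qquad M=\int Bc,\qquad P=\int BB^T .
\]
The estimator $\hat c=\hat\alpha^TB$ of \cite{CH} is the unique minimizer, over $\alpha^TB\in\cC_h$, of
\begin{equation}\label{eq:crit}
\beta|P\alpha-\hat M|^2+\lambda\|H(\alpha^TB)-Hc\|^2,\qquad 0\le\lambda<\infty .
\end{equation}
(Summing the penalty over ordered pairs, as in \cite{CH}, only rescales $\lambda$.) We define $\tilde c$ in the same way, with the target $Hc$ replaced by $HSc$. By Lemma \ref{lem1} below, the new target can be computed from $Hc$. For $\tilde c$ we also allow $\lambda=\infty$, which stands for the constraint $H(\alpha^TB)=HSc$.

We begin with the cost of the constraints, measured by
\[
\Delta_h(c)=\min_{g\in\cC_h}\|g-\Pi c\| .
\]
The approximation theorem in \cite{CH} assumes that the cone of nonnegative functions contains a ball of $W$. That cone has empty interior, so we use the following result instead.

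\begin{thm}\label{thm1}
Let $c\in W$ be a copula density.
\begin{itemize}
\item[(i)] $Sc\in\cC_h$, and $\|\Pi c-c\|^2+\Delta_h(c)^2\le\|Sc-c\|^2\le C\omega(c,h_{\max})^2$.
\item[(ii)] If $c$ is continuous, then $\|\Pi c-c\|_\infty\le(1+3^d)\inf_{g\in W_h}\|g-c\|_\infty$ and
\[
\Delta_h(c)\le\|c\|\,\big(\|\Pi c-c\|_\infty-\min c\big)_+ .
\]
\end{itemize}
\end{thm}

The next theorem bounds the risk with no boundedness or smoothness assumption on $c$.

\begin{thm}\label{thm2}
Let $k\le n$ and $V_n=k/n+\|c\|^2/(nh_{\min})+\omega(c,n^{-1/2})^2$. Then
\begin{align*}
E\|\hat c-c\|^2&\le\|\Pi c-c\|^2+C\{(1+\lambda)\Delta_h(c)^2+V_n\}&&\mbox{for }0\le\lambda<\infty,\\
E\|\tilde c-c\|^2&\le C\{\omega(c,h_{\max})^2+V_n\}&&\mbox{for }0\le\lambda\le\infty .
\end{align*}
\end{thm}

Since $1/h_{\min}\le k$, we have $V_n\to0$ whenever $k/n\to0$. So under the first two conditions in (\ref{eq:cond}), $\tilde c$ is consistent for every $c$ and every sequence of weights. The same holds for $\hat c$ when $c$ is continuous and strictly positive, because then $\Delta_h(c)=0$ eventually. Our main result settles the general case.

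\begin{thm}\label{thm3}
Let $h=h(n)$ and $\lambda=\lambda(n)$ be deterministic sequences. The following statements are equivalent.
\begin{itemize}
\item[(a)] $E\|\hat c-c\|^2\to0$ for every copula density $c\in W$.
\item[(b)] $\|\hat c-c\|\to0$ in probability for every continuous copula density $c$ on $[0,1]^d$.
\item[(c)] The three conditions in (\ref{eq:cond}) hold.
\end{itemize}
Moreover, if $h_{\max}\to0$ and $k/n\to0$ but $\lambda$ is unbounded, there is a continuous copula density $c$ for which $\|\hat c-c\|\to\infty$ almost surely along a subsequence.
\end{thm}

Finally, the factor $1+\lambda$ in Theorem \ref{thm2} cannot be replaced by any smaller power.

\begin{thm}\label{thm4}
Let $m_1=\cdots=m_d=m=\lceil n^{1/(2s+d)}\rceil$ and $\mathcal R_n=\sup_{c\in\mathcal H(s,L)}E\|\hat c-c\|^2$.
\begin{itemize}
\item[(i)] If $0<s\le2$, then $\mathcal R_n\le C(1+\lambda)n^{-2s/(2s+d)}$ for all large $n$.
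\item[(ii)] If $0<s\le1$, $L\ge L_0$ and $\Lambda=\min(\lambda,m)\ge\Lambda_0$, then
\[
\mathcal R_n\ge\Lambda\,e^{-C\sqrt{\log\Lambda}}\,n^{-2s/(2s+d)} .
\]
\end{itemize}
Here $L_0$ depends only on $d$, while $C$ and $\Lambda_0$ depend only on $d$, $s$ and $L$.
\end{thm}

Thus, for $s\le1$ and $L\ge L_0$, the estimator $\hat c$ attains the classical rate $n^{-2s/(2s+d)}$ exactly when $\lambda$ is bounded, whereas $\tilde c$ attains it for all weights by Theorem \ref{thm2}. If moreover $s<1/2$ and $\lambda=m^\gamma$, then $\mathcal R_n\to0$ for $\gamma<2s$ and $\mathcal R_n\to\infty$ for $\gamma>2s$.

Apart from \cite{CH}, the closest results we know concern rank-based series estimators. Genest, Masiello and Tribouley \cite{GMT} obtain the classical rate with wavelets for $d=2$. Autin, Le Pennec and Tribouley \cite{ALT} obtain it adaptively, up to a logarithm, for bounded $c$ and any $d$. For general $c\in W$, Ngounou Bakam and Pommeret \cite{NP} prove consistency of a Legendre estimator of degree $m$ when $m^{2d+4}/n\to0$, to be compared with $m^d/n\to0$ here. Those estimators neither impose nonnegativity nor use bivariate marginals. It is the combination of these two features that produces the restriction on $\lambda$.

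\section{Proofs}
The four theorems are proved in turn.

\subsection{Proof of Theorem \ref{thm1}}
We first collect some standard facts, valid in any number of variables. The operator $S$ and the sup-norm bound for $\Pi$ used below are also classical; see Ciesielski \cite{C63,C91}.

\begin{lemma}\label{lem1}
(a) Let $g=\alpha^TB$. On each grid cell, the integral of $\beta g^2$ is at least $6^{-d}$ times the sum of $\alpha_t^2$ over the vertices of the cell. The eigenvalues of $\beta P$ lie in $[6^{-d},1]$. Hence the norm defined by $\|g\|_*^2=\beta|P\alpha|^2$ satisfies $6^{-d}\|g\|^2\le\|g\|_*^2\le\|g\|^2$.

(b) $\Pi$ and $S$ are tensor products of univariate operators $\Pi_j$ and $S_j$ that preserve constants and integrals. In particular, $H_j\Pi=\Pi_jH_j$ and $H_{ij}\Pi=(\Pi_i\otimes\Pi_j)H_{ij}$, and likewise for $S$.
\end{lemma}
\begin{proof}
On one grid interval, the Gram matrix of the two nonzero basis functions has eigenvalues $h_j/6$ and $h_j/2$. Part (a) follows by taking tensor products and summing over cells, since each knot belongs to between $1$ and $2^d$ cells. For (b), the univariate operators are self-adjoint and fix the function $1$.
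\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lem1}(b), $Sc$ and $\Pi c$ have uniform marginals. Since $Sc\ge0$, we get $Sc\in\cC_h$, and the first inequality in (i) follows from Pythagoras' theorem. The kernel of $S_j$ is symmetric and nonnegative, integrates to one, and vanishes for $|x-y|>2h_j$. So $S_j$ is a contraction, and for Lipschitz $g$,
\[
|S_jg(x)-g(x)|^2\le2h_j\int_{|y-x|\le2h_j}g'(y)^2dy .
\]
Integrating and treating one variable at a time gives $\|Sg-g\|\le Ch_{\max}\|\nabla g\|$. Hence $\|Sc-c\|\le2\|c-g\|+Ch_{\max}\|\nabla g\|$, which proves (i).

For (ii), divide the $t$-th normal equation for $\Pi_jf$ by $\int\phi_{j,t}$. The diagonal entry becomes $2/3$, the other entries are nonnegative with sum $1/3$, and the right side is an average of $f$. Thus $\|\Pi_jf\|_\infty\le3\|f\|_\infty$, which gives the first claim. With $\eta=(\|\Pi c-c\|_\infty-\min c)_+$, the spline $(\Pi c+\eta)/(1+\eta)$ belongs to $\cC_h$. Its distance from $\Pi c$ is at most $\eta\|1-\Pi c\|\le\eta\|c\|$.
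\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
In \cite{CH}, each entry of $\hat M-M$ is bounded separately. We treat the whole vector by a leave-two-out argument.

\begin{lemma}\label{lem2}
If $k\le n$, then $\beta E|\hat M-M|^2\le CV_n$.
\end{lemma}
\begin{proof}
The vectors $U_i=(F_j(X_{i,j}))_{j\le d}$ have density $c$ and almost surely the same ranks as the $X_i$. Note that $n\ge8$ and $nh_j\ge4$.

\emph{Step 1: a random change of variables.} Let $T_j$ be the piecewise linear increasing bijection of $[0,1]$ that sends the $\ell$-th smallest of $U_{3,j},\ldots,U_{n,j}$ to $\ell/(n-1)$. Let $Q_j=T_j^{-1}$, and let $T$ and $Q$ act coordinatewise. We need four facts.
\begin{itemize}
\item[(F1)] $|\hat U_{i,j}-T_j(U_{i,j})|\le2/n$ for $i=1,2$. Indeed, if $\ell$ of the last $n-2$ values lie below $U_{i,j}$, both numbers are in $[\ell/n,(\ell+2)/n]$.
\item[(F2)] Every moment of $Q_j'(x)$ and of $Q_j'(T_jx)$ is bounded uniformly in $x$ and $n$. Each of these variables is $n-1$ times a uniform spacing, either with a given index or covering a given point. So it exceeds $y$ with probability at most $2(1-y/(2n-2))_+^{n-2}\le2e^{-y/4}$.
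\item[(F3)] $D_j=\sup_x|Q_j(x)-x|$ satisfies $\Pr(D_j\ge y)\le Ce^{-ny^2/C}$. Indeed, $D_j=\sup_x|T_j(x)-x|$, and $T_j$ is within $1/(n-1)$ of the empirical distribution function of $n-2$ uniform variables. The sup-distance of the latter from the identity exceeds $y$ with probability at most $2e^{-2(n-2)y^2}$ \cite{Mas}.
\item[(F4)] $E|\int f(Q_j'-1)|^4\le9\|f\|^4/(n-1)^2$ for $f\in L^2([0,1])$. To see this, write the spacings as $e_\ell/\Sigma$, where the $e_\ell$ are i.i.d.\ standard exponential and their sum $\Sigma$ is independent of the ratios. Let $f_\ell$ be the mean of $f-\int f$ on $[(\ell-1)/(n-1),\ell/(n-1)]$. The integral equals $\sum_\ell f_\ell e_\ell/\Sigma$, and $\sum_\ell f_\ell=0$. So its fourth moment is
\[
\frac{E\{\sum_\ell f_\ell(e_\ell-1)\}^4}{E\Sigma^4}\le\frac{9(\sum_\ell f_\ell^2)^2}{(n-1)^4}\le\frac{9\|f\|^4}{(n-1)^2}.
\]
\end{itemize}
Put $J(v)=\prod_jQ_j'(v_j)$. Given $U_3,\ldots,U_n$, the vectors $TU_1$ and $TU_2$ are independent with density $\nu=(c\circ Q)J$. By (F2) and H\"older's inequality, every $f\in W$ satisfies
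\begin{equation}\label{eq:J}
E\|(f\circ Q)J\|^2=\int f(u)^2EJ(Tu)\,du\le C\|f\|^2,\qquad E\|fJ\|^2\le C\|f\|^2 .
\end{equation}

\emph{Step 2: replacing the ranks.} Let $\cK(u,v)=\beta B(u)^TB(v)$, so that $0\le\cK\le\beta$. By exchangeability,
\[
\beta E|\hat M-M|^2\le\frac\beta n+E\cK(\hat U_1,\hat U_2)-2E\int\cK(\hat U_1,v)c(v)\,dv+\beta|M|^2 .
\]
Moving each coordinate of $u$ and $v$ by at most $2/n$ changes $\cK(u,v)$ by at most
\[
\frac{C}{nh_{\min}}\,\beta\,1\{|u_j-v_j|\le3h_j\mbox{ for all }j\}.
\]
The integral operator with kernel $\beta1\{\cdots\}$ has norm at most $6^d$ on $W$. By (F1), we may therefore replace $\hat U_1,\hat U_2$ by $TU_1,TU_2$ at a cost of $C(nh_{\min})^{-1}E(\|\nu\|^2+\|\nu\|\|c\|)$. With (\ref{eq:J}), this gives
\begin{equation}\label{eq:red}
\beta E|\hat M-M|^2\le\frac\beta n+\frac{C\|c\|^2}{nh_{\min}}+\beta E\Big|\int B(\nu-c)\Big|^2 .
\end{equation}

\emph{Step 3: the last term.} We write
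\begin{equation}\label{eq:split}
\nu-c=(c\circ Q-c)J+\sum_{j=1}^dc\,(Q_j'-1)\prod_{i<j}Q_i' .
\end{equation}
For Lipschitz $g$, expand $g(Qv)-g(v)$ into $d$ differences by changing one coordinate at a time. The square of the $j$-th difference is at most
\[
D_j\int1\{|y-v_j|\le D_j\}\,|\partial_jg(Q_1v_1,\ldots,Q_{j-1}v_{j-1},y,v_{j+1},\ldots,v_d)|^2dy .
\]
Multiply by $J(v)^2$, integrate over $v$, and substitute $u_i=Q_iv_i$ for $i<j$. The argument of $\partial_jg$ is then nonrandom, and the weight becomes $Z=\prod_{i<j}Q_i'(T_iu_i)\prod_{i\ge j}Q_i'(v_i)^2$. By (F2), (F3) and H\"older's inequality,
\[
E\big[ZD_j1\{D_j\ge|y-v_j|\}\big]\le Cn^{-1/2}e^{-n(y-v_j)^2/C},
\]
whose integral over $v_j$ is at most $C/n$. So $E\|(g\circ Q-g)J\|^2\le C\|\nabla g\|^2/n$. Applying (\ref{eq:J}) to $c-g$ and optimizing over $g$, we get
\[
E\|(c\circ Q-c)J\|^2\le C\omega(c,n^{-1/2})^2 .
\]
Since $\beta|\int Bf|^2=\|\Pi f\|_*^2\le\|f\|^2$, this controls the first term of (\ref{eq:split}).

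Now let $Y_t$ be the integral of $B_t$ against the $j$-th summand in (\ref{eq:split}). Use Minkowski's inequality in the variables $v_{-j}$ other than $v_j$, then (F2) and (F4), and then the Cauchy--Schwarz inequality:
\begin{align*}
(EY_t^2)^{1/2}&\le\frac C{\sqrt n}\int\prod_{i\ne j}\phi_{i,t_i}(v_i)\Big(\int\phi_{j,t_j}(v_j)c(v)^2dv_j\Big)^{1/2}dv_{-j}\\
&\le C\Big(\frac1{n\beta h_j}\int B_tc^2\Big)^{1/2}.
\end{align*}
Hence $\beta\sum_tEY_t^2\le C\|c\|^2/(nh_j)$, and the lemma follows from (\ref{eq:red}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
As in \cite{CH}, we compare the criterion at its minimizer and at a feasible spline. Let $\hat p=(P^{-1}\hat M)^TB$. For $g=\alpha^TB$, the first term of (\ref{eq:crit}) is $\|g-\hat p\|_*^2$, and Lemma \ref{lem2} says that
\begin{equation}\label{eq:noise}
E\|\hat p-\Pi c\|_*^2\le CV_n .
\end{equation}
By Lemma \ref{lem1}(b), $\|H(g-c)\|^2=\|H(g-\Pi c)\|^2+\|H(\Pi c-c)\|^2$. So for every $g\in\cC_h$,
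\begin{equation}\label{eq:basic}
\|\hat c-\hat p\|_*^2+\lambda\|H(\hat c-\Pi c)\|^2\le\|g-\hat p\|_*^2+\lambda\|H(g-\Pi c)\|^2 .
\end{equation}
Taking $g$ nearest to $\Pi c$ and using Lemma \ref{lem1}(a), we obtain
\[
\|\hat c-\Pi c\|^2\le C\{(1+\lambda)\Delta_h(c)^2+\|\hat p-\Pi c\|_*^2\}.
\]
The first bound follows from (\ref{eq:noise}) and Pythagoras' theorem. The modified penalty vanishes at $Sc\in\cC_h$, so $\|\tilde c-\hat p\|_*\le\|Sc-\hat p\|_*$ for every $\lambda\in[0,\infty]$. The second bound then follows from (\ref{eq:noise}) and Theorem \ref{thm1}(i).
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
The counterexamples depend only on $(u_1,u_2,u_3)$, and we regard functions of these three variables as functions on $[0,1]^d$. We first describe how to complete a function supported near the origin to a copula density.

Fix nonnegative Lipschitz functions $\psi_0,\psi_1,\psi_2$ on $[0,1]$, supported in $[0,1/5]$, $[1/4,1/2]$ and $[2/3,1]$ respectively. We require that $\psi_0\le1$, that $\psi_0=1$ on $[0,1/6]$, and that $\psi_1,\psi_2$ be probability densities bounded by $5$. For a bounded function $G$ on $[0,1]^3$ with $\int G\ge0$, put $\theta=\int\psi_0-\int G$ and $r=1-\psi_0-\theta(\psi_1+\psi_2)$. Then $\int r\ge2/5$, and we define
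\begin{align}
\cE G={}&G+(\psi_0-H_1G)\otimes\psi_2\otimes\psi_2+\psi_1\otimes(\psi_0-H_2G)\otimes\psi_1\nonumber\\
&+\psi_2\otimes\psi_1\otimes(\psi_0-H_3G)+\Big(\int r\Big)^{-2}r\otimes r\otimes r .\label{eq:E}
\end{align}
Each of its three univariate marginals is $\psi_0+\theta(\psi_1+\psi_2)+r=1$. Call $G$ \emph{admissible} if $G\ge0$, $G$ is supported in $[0,1/7]^3$, and $H_jG\le1$ for $j\le3$. In that case $0\le\theta\le1/5$, $r\ge0$, and $r=0$ on $[0,1/7]$. So $\cE G$ is a copula density that equals $G$ on $[0,1/7]^3$.

For $h_{\max}\le1/100$, define $\cE_h$ by the same formula, with each $\psi_i$ in the $j$-th variable replaced by $S_j\psi_i$, also inside $r$. The three supports remain disjoint and $S_j\psi_0=1$ on $[0,1/7]$, so $\cE_h$ has the same properties. It maps admissible splines into $\cC_h$, and $\Pi\cE_hG=\cE_h\Pi G$ by Lemma \ref{lem1}(b). Comparing (\ref{eq:E}) term by term gives, for admissible $G$ and $\bar G$,
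\begin{equation}\label{eq:Elip}
\|\cE G-\cE_h\bar G\|\le C(\|G-\bar G\|+h_{\max}).
\end{equation}

The next lemma is the core of the proof. It provides a function whose projected bivariate marginals can be matched by a nonnegative spline, but only by one of much larger norm. It builds on two known ideas. First, three signs cannot have two agreeing pairs and one disagreeing pair. This is the classical obstruction to prescribing bivariate marginals; see \cite{Vor}, and \cite{GKZ} for the general existence problem. Second, Ruzsa and Szemer\'edi \cite{RS} use progression-free sets to build graphs with many edges and few triangles.

We use Behrend's theorem \cite{Beh} in the following form. There is an absolute constant $C_0>0$ such that, with
\[
\kappa_N=\exp(C_0\sqrt{\log N}),
\]
for every integer $N\ge2$ some $A\subset\{1,\ldots,\lfloor N/2\rfloor\}$ has $\#A\ge N\kappa_N^{-1/2}$ and contains no nontrivial three-term arithmetic progression. Viewed in $\mathbb Z_N$, the set $A$ is still progression-free, and doubling is injective on it.

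\begin{lemma}\label{lem3}
For each closed interval $I\subset[0,1/8]$ of positive length there is $K=K(I,d)\ge100$ with the following property. If $N\ge2$ and $h_{\max}\le1/(KN)$, there are a function $G\ge0$ and a spline $G^*\ge0$ in $W_h$, both functions of $(u_1,u_2,u_3)$ supported in $I^3$, such that:
\begin{itemize}
\item[(a)] $H\Pi G=HG^*$.
\item[(b)] $G$ is bounded by $K\kappa_N$ and has Lipschitz constant at most $K\kappa_N/h_{\min}$. Also, $H_jG^*\le K$ and $\|G^*-\Pi G\|^2\le KN\kappa_N$.
\item[(c)] Let $\varepsilon>0$ and let $G^\circ\ge0$ be a spline in $W_h$ supported in $([0,1/7]\setminus I)^3$. Suppose that $G^\circ+\varepsilon G^*$ is admissible, and put $g^*=\cE_h(G^\circ+\varepsilon G^*)$. Then every nonnegative $g\in W_h$ with $\|H(g-g^*)\|\le\varepsilon/K$ satisfies $\|g1_{I^3}\|\ge\varepsilon\sqrt N/K$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $|I|$ be the length of $I$. Constants $C_I$ depend on $I$ and $d$, and $K$ is taken large enough for all the bounds below.

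\emph{Step 1: an operator that is undone by projection.} Let $\varrho(y)=3(1-|6y-1|)_+$. It vanishes outside $(0,1/3)$, with $\int\varrho=1/2$ and $\int y\varrho(y)dy=1/12$. For $x\in[0,1]$, let $th_j$ and $t'h_j$ be the nearer and the farther endpoint of the grid interval containing $x$. For a univariate spline $f$, put
\[
R_jf(x)=\varrho(|x/h_j-t|)\big\{\tfrac34f(th_j)+\tfrac14f(t'h_j)\big\}.
\]
This function vanishes at knots and midpoints and is Lipschitz. Rescale a grid interval to $[0,1]$ and take $f(y)=1-y$ on it. Then
\[
\int_0^1R_jf=\frac12=\int_0^1f,\qquad\int_0^1yR_jf(y)\,dy=\frac34\cdot\frac1{12}+\frac14\cdot\frac5{12}=\frac16=\int_0^1yf(y)\,dy .
\]
By symmetry and linearity, $R_jf-f$ is orthogonal to affine functions on every grid interval, for every spline $f$. Hence $R=R_1\otimes R_2\otimes R_3$ satisfies $\Pi Rf=f$ for trivariate splines $f$. Also, $Rf$ is bounded by $27\|f\|_\infty$ and has Lipschitz constant at most $C\|f\|_\infty/h_{\min}$.

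\emph{Step 2: building blocks.} For $j\le3$ let $w_j=2\lfloor|I|/(8Nh_j)\rfloor$. If $K\ge72/|I|$, then $w_j\ge18$ and $|I|/8\le Nw_jh_j\le|I|/4$. Choose disjoint blocks $\cT_{j,x}$, $x\in\mathbb Z_N$, of $w_j$ consecutive knots each, whose basis functions are supported in the interior of the left half of $I$. Let $\cT^\circ_{j,x}$ be the block without its two end knots, and put
\[
a_{j,x}=\frac1{w_jh_j}\sum_{t\in\cT_{j,x}}\phi_{j,t},\qquad b_{j,x}=\frac3{4w_jh_j}\sum_{t\in\cT^\circ_{j,x}}(-1)^t\phi_{j,t}.
\]
Then $\int a_{j,x}=1$, $\int b_{j,x}=0$ and $|b_{j,x}|\le a_{j,x}$. On a grid interval where $b_{j,x}$ is not identically zero, $a_{j,x}$ is constant, and the two endpoint values of $b_{j,x}$ have a nonpositive product. Therefore
\begin{equation}\label{eq:916}
|R_jb_{j,x}|\le\tfrac9{16}R_ja_{j,x}.
\end{equation}
Choose also a spline probability density $e\le C_I$ in the second variable, supported in the right half of $I$. Omitting the index $j$, which is given by the position in a tensor product, define
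\begin{align*}
\Gamma^\pm_{x,y,z}&=a_x\otimes a_y\otimes a_z+b_x\otimes b_y\otimes a_z+a_x\otimes b_y\otimes b_z\pm b_x\otimes a_y\otimes b_z,\\
\Theta^\pm_{x,z}&=a_x\otimes e\otimes a_z\pm b_x\otimes e\otimes b_z .
\end{align*}
Clearly $\Theta^\pm\ge0$, and so $R\Theta^\pm\ge0$. Also $\Gamma^+\ge0$, since it is the average over $\sigma=\pm1$ of $(a_x+\sigma b_x)\otimes(a_y+\sigma b_y)\otimes(a_z+\sigma b_z)$. The spline $\Gamma^-$ takes negative values, but $R\Gamma^-\ge0$ by (\ref{eq:916}), because $3(9/16)^2<1$.

\emph{Step 3: proof of (a) and (b).} Let $x$ be uniform on $\mathbb Z_N$ and let $\xi,\xi'$ be uniform on $A$, all independent. Writing $\mathbb E$ for the average over them, put
\begin{align*}
G^*&=\mathbb E\big[\Gamma^+_{x,\,x+\xi,\,x+2\xi}+\Theta^-_{x,\,x+\xi+\xi'}\big],\\
G'&=\mathbb E\big[\Gamma^-_{x,\,x+\xi,\,x+\xi+\xi'}+\Theta^+_{x,\,x+2\xi}\big],\qquad G=RG' .
\end{align*}
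Then $G$ and $G^*$ are nonnegative, are supported in $I^3$ and have integral $2$, and $\Pi G=G'$. For both $G^*$ and $G'$, the marginals $H_{12}$, $H_{23}$ and $H_{13}$ are respectively
\begin{gather*}
\mathbb E[a_x\otimes a_{x+\xi}+b_x\otimes b_{x+\xi}+a_x\otimes e],\qquad
\mathbb E[a_x\otimes a_{x+\xi}+b_x\otimes b_{x+\xi}+e\otimes a_x],\\
\mathbb E[a_x\otimes a_{x+2\xi}+b_x\otimes b_{x+2\xi}+a_x\otimes a_{x+\xi+\xi'}-b_x\otimes b_{x+\xi+\xi'}].
\end{gather*}
These determine all other bivariate marginals, so (a) holds. They also show that $H_jG^*\le C_I$, since $\mathbb Ea_x\le8/|I|$.

We have $|\Gamma^\pm|\le C_IN^3$ and $|\Theta^\pm|\le C_IN^2$, and at a given knot each is nonzero for at most one choice of subscripts. The triple $(x,x+\xi,x+\xi+\xi')$ takes each value with probability at most $1/(N(\#A)^2)\le\kappa_N/N^3$. Each of the other three random subscripts takes each value with probability at most $1/(N\#A)\le\kappa_N/N^2$. Thus $\|G'\|_\infty\le C_I\kappa_N$ and $\|G^*\|_\infty\le C_IN\kappa_N$. Part (b) follows from Step 1 and the inequality $\|f\|^2\le\|f\|_\infty\int f$, applied to $G$ and $G^*$.

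\emph{Step 4: proof of (c).} Integrating out $u_4,\ldots,u_d$ does not increase $\|g1_{I^3}\|$ and preserves $H_{12}g$, $H_{13}g$ and $H_{23}g$. So we may work in three variables. For a spline $f=\sum_t\gamma_tB_t$, define the mass of a set $\cA$ of knots by $f[\cA]=\sum_{t\in\cA}\gamma_t\int B_t$. If membership in $\cA$ depends only on $(t_i,t_j)$, then $f[\cA]$ is the corresponding mass for $H_{ij}f$. In that case Lemma \ref{lem1}(a) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mass}
|f[\cA]|\le C\|H_{ij}f\| .
\end{equation}
The spline $a\otimes a\pm b\otimes b$ in the variables $i,j$ gives mass $(1\pm\rho_i\rho_j)/2$ to the pairs with $t_i\equiv t_j$. Here $\equiv$ means equal parity, and $\rho_j=3(w_j-2)/(4w_j)\ge2/3$.

Let $\cT_j=\bigcup_x\cT_{j,x}$, and let $\mathcal J$ be the set of knots at which $S_3\psi_1>0$. When $t_1\in\cT_1$, $t_2\in\cT_2$ or $t_3\in\cT_3$, write $x$, $y$ or $z$ for the label of its block. Consider the following sets of triples $t$:
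\begin{itemize}
\item $\cA_1$: $t_1\in\cT_1$, $t_2\in\cT_2$, $y-x\in A$ and $t_1\equiv t_2$.
\item $\cA_2$: $t_1\in\cT_1$ and $t_3\in\mathcal J$.
\item $\cA_3$: $t_2\in\cT_2$, $t_3\notin\mathcal J$, and the statement ``$t_3\in\cT_3$, $z-y\in A$ and $t_2\equiv t_3$'' is false.
\item $\cA_4$: $t_1\in\cT_1$, $t_3\in\cT_3$, $z-x\notin\{2\xi:\xi\in A\}$ and $t_1\equiv t_3$.
\item $\cA_5$: $t\in\cT_1\times\cT_2\times\cT_3$ and $y-x=z-y\in A$.
\end{itemize}
For a triple in $\cA_1\setminus(\cA_2\cup\cA_3\cup\cA_4)$, both $y-x$ and $z-y$ lie in $A$, and their sum is twice an element of $A$. Since $A$ is progression-free, they are equal. Hence $\cA_1\subset\cA_2\cup\cdots\cup\cA_5$, and as $g\ge0$,
\begin{equation}\label{eq:union}
g[\cA_5]\ge g[\cA_1]-g[\cA_2]-g[\cA_3]-g[\cA_4].
\end{equation}

The spline $g^*-\varepsilon G^*$ has no mass on $\cA_1,\ldots,\cA_4$. Indeed, its nonzero coefficients with $t_1\in\cT_1$ come from the second term of (\ref{eq:E}), so they have $t_2\notin\cT_2$ and $t_3\notin\cT_3\cup\mathcal J$. Those with $t_2\in\cT_2$ come from the third term, so they have $t_3\in\mathcal J$. In $G^*$, only $\Gamma^+$ contributes to $\cA_1$ and $\cA_3$, and only $\Theta^-$ contributes to $\cA_4$. Therefore
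\[
G^*[\cA_1]\ge\tfrac{13}{18},\qquad G^*[\cA_2]=0,\qquad G^*[\cA_3]\le\tfrac5{18},\qquad G^*[\cA_4]\le\tfrac5{18}.
\]
Each of these four sets depends on only two coordinates. So (\ref{eq:union}) and (\ref{eq:mass}), applied to $g-g^*$, give
\[
g[\cA_5]\ge\varepsilon/6-C\varepsilon/K\ge\varepsilon/12 .
\]
On the other hand, $h_1h_2h_3\,\#\cA_5=N\,\#A\prod_{j\le3}w_jh_j\le1/N$, and each knot of $\cA_5$ is a vertex of a cell inside $I^3$. By the Cauchy--Schwarz inequality and Lemma \ref{lem1}(a), $g[\cA_5]\le CN^{-1/2}\|g1_{I^3}\|$. This proves (c).
\end{proof}

To connect the lemma with $\hat c$, take $g^*\in\cC_h$ as in part (c) and put $c'=\cE_h(G^\circ+\varepsilon G)$. By part (a), $\Pi c'=g^*+\varepsilon(\Pi G-G^*)$ and $H\Pi c'=Hg^*$. Inequality (\ref{eq:basic}) with $g=g^*$ gives
\[
\|H(\hat c-g^*)\|\le2\|H(g^*-\Pi c)\|+\lambda^{-1/2}\|g^*-\hat p\|_* .
\]
Thus, for any true density $c$ and any $\lambda\ge1$,
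\begin{equation}\label{eq:link}
\|H(\hat c-g^*)\|\le C\|c-c'\|+\lambda^{-1/2}\big\{\varepsilon\sqrt{KN\kappa_N}+\|\hat p-\Pi c\|_*\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm3}]
Theorems \ref{thm1} and \ref{thm2} show that (c) implies (a), and clearly (a) implies (b). We derive the three conditions from (b) one after the other.

\emph{Necessity of $h_{\max}\to0$.} If this fails, some $m_j$ is constant along a subsequence. Along it, $\hat c$ lies in the fixed closed subspace of functions that are linear splines in $u_j$ with these knots. This subspace does not contain the copula density $1+\prod_i\cos(2\pi u_i)$, so (b) fails.

\emph{Necessity of $k/n\to0$.} Suppose that (b) holds, so that $h_{\max}\to0$, and that $k\ge\tau n$ along a subsequence for some $\tau\in(0,1)$. We work along this subsequence. Put $\eta=\tau5^{-d}20^{-3}/2$ and $f(u)=\eta(1+u_1u_2u_3)$, which lies in $W_h$. Applying $\cE$ to $f$ times a continuous cutoff gives a continuous copula density $c$ equal to $f$ on $D=[0,1/8]^3\times[0,1]^{d-3}$.

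Let $q_j=\lfloor m_j/20\rfloor$. For each $t$ with $2\le t_j\le q_j+1$ for $j\le3$ and $2\le t_j\le m_j-2$ for $j>3$, form the group of eight knots
\[
t+(\sigma_1q_1,\sigma_2q_2,\sigma_3q_3,0,\ldots,0),\qquad\sigma\in\{0,1\}^3 .
\]
The groups are disjoint, and there are $(1+o(1))20^{-3}k$ of them. By the neighbourhood of a group we mean the union of the closed boxes with half-sides $2h_j$ centred at its knots. A point lies in at most $5^d$ neighbourhoods, and for large $n$ they are all contained in $D'=[0,1/9]^3\times[0,1]^{d-3}$.

Since $\int_Dc<\eta$, the Glivenko--Cantelli theorem and the law of large numbers show that, with probability tending to one, at most $\eta n$ of the $\hat U_i$ fall in $D'$. These points meet at most $20^{-3}k/2$ neighbourhoods. By (b) and Lemma \ref{lem1}(a), the number of knots in $D'$ with $|\hat c-f|>10^{-5}\eta$ is $o_P(k)$. So, with probability tending to one, some neighbourhood contains no such knot and no $\hat U_i$.

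Let $v\in\mathbb R^k$ equal $(-1)^{\sigma_1+\sigma_2+\sigma_3}$ on the corresponding group and $0$ elsewhere. This is the usual move for three-way tables with fixed two-way margins, and $H(v^TB)=0$. Since $\hat\alpha$ is positive on the group, it can be moved slightly in both directions $\pm v$ without violating the constraints or changing the penalty. Hence $v^TP(P\hat\alpha-\hat M)=0$. Also $v^TP\hat M=0$, because the neighbourhood contains no $\hat U_i$.

At each knot of the group, $(\beta P)^2$ takes an average over the knots within two steps, with symmetric product weights. Such an average reproduces $f$. For large $n$ we obtain the contradiction
\[
0=|v^T(\beta P)^2\hat\alpha|\ge\eta\prod_{j\le3}q_jh_j-8\cdot10^{-5}\eta>0,
\]
since the product tends to $20^{-3}$.

\emph{Necessity of $\lambda=O(1)$.} It remains to prove the last assertion of the theorem. Suppose that $h_{\max}\to0$, $k/n\to0$ and $\lambda$ is unbounded. For $l\ge1$ let $I_l=[4^{-l}/4,4^{-l}/2]$ and $K_l=K(I_l,d)$. Put $\varepsilon_l=lK_l/\sqrt{N_l}$, where the integers $N_l\ge2$ are chosen recursively so large that
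\begin{equation}\label{eq:amp}
\varepsilon_lK_l\kappa_{N_l}\le2^{-l}\min\{1,\varepsilon_1/K_1,\ldots,\varepsilon_{l-1}/K_{l-1}\}.
\end{equation}
This is possible because $\kappa_N/\sqrt N\to0$.

Next we choose $n_1<n_2<\cdots$ recursively, and let $G_l,G_l^*$ be given by Lemma \ref{lem3} for $I_l$, $N_l$ and $h(n_l)$. At stage $l$, the function $\Phi_l=\sum_{i<l}\varepsilon_iG_i$ is already fixed. We can therefore choose $n=n_l$ so that $k\le n$, $h_{\max}\le1/(K_lN_l)$, the spline $S\Phi_l$ is supported in $([0,1/7]\setminus I_l)^3$, and
\begin{equation}\label{eq:nl}
h_{\max}+\|S\Phi_l-\Phi_l\|+\lambda^{-1/2}\big\{1+\varepsilon_l\sqrt{K_lN_l\kappa_{N_l}}\big\}\le2^{-l}\varepsilon_l/K_l .
\end{equation}
In particular $\lambda(n_l)\ge1$. By (\ref{eq:amp}), the series $\Phi=\sum_i\varepsilon_iG_i$ converges uniformly, with $0\le\Phi\le1$ and $\|\Phi-\Phi_{l+1}\|_\infty\le2^{-l}\varepsilon_l/K_l$. So $c=\cE\Phi$ is a continuous copula density, bounded by an absolute constant.

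At $n=n_l$, take $G^\circ=S\Phi_l$ and $\varepsilon=\varepsilon_l$. Both $G^\circ+\varepsilon_lG_l$ and $G^\circ+\varepsilon_lG_l^*$ are admissible, since in each sum the two terms have marginals that are at most $1$ and have disjoint supports. By (\ref{eq:Elip}) and (\ref{eq:nl}), $\|c-c'\|\le C2^{-l}\varepsilon_l/K_l$. Since $V_n\le C$, it follows from (\ref{eq:link}), (\ref{eq:noise}) and (\ref{eq:nl}) that
\[
E\|H(\hat c-g^*)\|\le C2^{-l}\varepsilon_l/K_l .
\]
By Markov's inequality and Lemma \ref{lem3}(c), $\|\hat c\|\ge\varepsilon_l\sqrt{N_l}/K_l=l$ with probability at least $1-C2^{-l}$. The Borel--Cantelli lemma gives $\|\hat c-c\|\to\infty$ almost surely along $(n_l)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
\begin{proof}
Here constants may depend on $d$, $s$ and $L$. Let $c\in\mathcal H(s,L)$. Then $\|c\|_\infty\le C$, and multilinear interpolation gives $\inf_{g\in W_h}\|g-c\|_\infty\le Cm^{-s}$. Interpolating on a grid with mesh of order $\tau\le1$ gives $\omega(c,\tau)\le C\tau^{\min(s,1)}$. For large $n$ we have $k\le n$, and since $\min(s,1)\ge2s/(2s+d)$,
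\begin{equation}\label{eq:Vn}
V_n\le Cn^{-2s/(2s+d)}\le Cm^{-2s}.
\end{equation}
Part (i) now follows from Theorem \ref{thm1}(ii) and Theorem \ref{thm2}.

For (ii), apply Lemma \ref{lem3} with
\[
I=[0,1/8],\qquad N=\lfloor\Lambda/\kappa_\Lambda^2\rfloor,\qquad\varepsilon=m^{-s}/(K\kappa_N),\qquad G^\circ=0 .
\]
If $\Lambda_0$ is large, then $N\ge2$, $KN\le\Lambda\le m$ and $k\le n$. Both $\varepsilon G$ and $\varepsilon G^*$ are admissible, and we take $c=c'=\cE_h(\varepsilon G)$. By Lemma \ref{lem3}(b),
\[
|\varepsilon G(u)-\varepsilon G(v)|\le\min(m^{-s},m^{1-s}|u-v|)\le|u-v|^s .
\]
Each coefficient of $S_j\psi_i$ is an average of $\psi_i$ within distance $h_j$ of the knot, so the Lipschitz constant of $S_j\psi_i$ is at most three times that of $\psi_i$. By (\ref{eq:E}), $c\in\mathcal H(s,L_0)$ for some $L_0$ depending only on $d$.

By (\ref{eq:noise}) and (\ref{eq:Vn}), with probability at least $1/2$ we have $\|\hat p-\Pi c\|_*\le Cm^{-s}\le C\varepsilon\kappa_N$. On this event, for large $\Lambda_0$, (\ref{eq:link}) gives
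\[
\|H(\hat c-g^*)\|\le C\varepsilon\big(\kappa_\Lambda^{-1/2}+\kappa_\Lambda\Lambda^{-1/2}\big)\le\varepsilon/K .
\]
Since $c=\varepsilon G$ on $I^3$, Lemma \ref{lem3} then yields
\[
\|\hat c-c\|\ge\varepsilon\sqrt N/K-\varepsilon K\kappa_N\ge\varepsilon\sqrt N/(2K).
\]
Hence $\mathcal R_n\ge\varepsilon^2N/(8K^2)\ge m^{-2s}\Lambda/(C\kappa_\Lambda^4)$, which proves (ii).
\end{proof}

\end{document}
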